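# A Short Proof of Minimaxity and Admissibility for a Class of Two Stage Bayes Estimators of a Normal Mean

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

### 1.1. Definitions and Earlier Work

Suppose that $X$ has the distribution $N_p(\theta,I_p)$, where $p\ge3$ and $\theta\in\mathbf R^p$ is unknown. An estimator of $\theta$ is a measurable map $d:\mathbf R^p\to\mathbf R^p$, and its risk is

$$R(\theta,d)=E_\theta|d(X)-\theta|^2 .$$

By Jensen's inequality, nothing is gained by randomizing.

**Definition 1.1.1.** An estimator $\delta$ is *admissible* if $R(\theta,d)\le R(\theta,\delta)$ for all $\theta$ implies $R(\theta,d)=R(\theta,\delta)$ for all $\theta$.

**Definition 1.1.2.** An estimator is *minimax* if no estimator has a smaller supremum of risk.

**Definition 1.1.3.** For a prior measure under which $X$ has a finite marginal density, the *Bayes estimator* is the posterior mean of $\theta$. It is *proper Bayes* if the prior has finite mass, and *generalized Bayes* otherwise.

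The estimator $X$ is minimax but inadmissible (Stein [12], James and Stein [10]). Baranchik [2] gave a large class of minimax estimators, and Strawderman [14] found proper Bayes estimators in it for $p\ge5$. Further Bayes minimax families appear in [1], [8] and [9]. Choi [6] studied the family described in Section 1.2. He obtained minimaxity from Faith's [8] monotone likelihood ratio argument. He obtained admissibility and inadmissibility from Brown's theorem [4], together with an asymptotic expansion of the confluent hypergeometric function.

Brown and Hwang [5] gave a more elementary approach to admissibility, based on Blyth's method [3]. The simplest treatment known to us that covers Choi's admissibility and inadmissibility results is that of Maruyama and Strawderman [11], who consider a wider class of priors. For admissibility they use a sequence of proper priors and dominated convergence, with a separate and much longer argument at the boundary. For inadmissibility they solve a Riccati equation and apply a Tauberian theorem. For minimaxity they quote [9].

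### 1.2. Outline

Fix $\alpha>-\frac1{p-2}$, and put $b=\alpha(p-2)+1>0$. The two stage prior of [6] is

$$\theta\mid t\sim N_p\Big(0,\frac t{1-t}I_p\Big),\qquad h_b(t)=t^{p/2}(1-t)^{b-1-p/2},\quad 0<t<1, \tag{1.2.1}$$

where $h_b$ is the possibly improper density of $t$. Let $\delta_b$ be the Bayes estimator. We prove the following statements, which make up the three theorems of [6]. The theorems carry the same numbers here as there.

| Conclusion | Range of $b$ | Range of $\alpha>-\frac1{p-2}$ |
|---|---|---|
| minimax, with risk $<p$ | $b\le p-2$ | $\alpha\le1-\frac1{p-2}$ |
| admissible | $b>\frac p2-1$ | $\alpha>\frac12-\frac1{p-2}$ |
| inadmissible | $b<\frac p2-1$ | $\alpha<\frac12-\frac1{p-2}$ |
| proper Bayes, minimax and admissible ($p\ge5$) | $\frac p2<b\le p-2$ | $\frac12<\alpha\le1-\frac1{p-2}$ |

Chapter 2 derives $\delta_b$ and shows, by the Cauchy–Schwarz inequality, that its shrinkage function is monotone. Chapter 3 proves the theorems. The main simplification concerns admissibility: once the risk attainable with $t$ known is subtracted, $\delta_b$ has *finite* Bayes risk for every $b>\frac p2-1$, even when the prior is improper. The usual uniqueness argument for proper Bayes estimators then applies.

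These proofs need no sequence of priors, likelihood ratio ordering, differential equation or asymptotic expansion. The only outside result used in the risk calculations is Stein's integration by parts formula. The Appendix gives a short proof of admissibility at $b=\frac p2-1$. This case was left undecided in [6], but is known from [4] and [11].

Several ingredients are borrowed. Subtracting the risk for known $t$ is the idea behind the relative savings loss of Efron and Morris [7]. The integration by parts in Lemma 2.1 occurs in [6], in the manner of [8] and [14]. Deducing minimaxity from a bounded increasing shrinkage function is due to Baranchik [2], and improving an estimator by adding a James–Stein term is a familiar device. For proper priors admissibility is classical, so in that range our only saving is the proof of monotonicity.

## 2. The Two Stage Bayes Estimators

Let $E^t$ denote expectation over $(\theta,X)$ with $t$ fixed. Completing the square gives

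$$X\mid t\sim N_p\Big(0,\frac1{1-t}I_p\Big),\qquad \theta\mid X,t\sim N_p(tX,\,tI_p).$$

Conditioning on $X$, we find that every estimator $d$ satisfies

$$E^tR(\theta,d)=pt+E^t|d(X)-tX|^2, \tag{2.1}$$

where both sides may be infinite.

Write $s=|x|^2$. The marginal density of $X$ is

$$m_b(x)=(2\pi)^{-p/2}\int_0^1t^{p/2}(1-t)^{b-1}e^{-(1-t)s/2}\,dt,$$

which is positive and finite because $b>0$. The posterior density of $t$ is proportional to

$$t^{p/2}(1-t)^{b-1}e^{ts/2}. \tag{2.2}$$

Let $\langle\,\cdot\,\rangle$ denote the mean under this density. Then

$$\delta_b(x)=\langle t\rangle x=\Big(1-\frac{r(s)}s\Big)x,\qquad r(s)=s\langle1-t\rangle. \tag{2.3}$$

**Lemma 2.1.** *For $s\ge0$,*

$$r=2b-p\big(\langle t^{-1}\rangle-1\big),\qquad r'=\frac p2\big(\langle t\rangle\langle t^{-1}\rangle-1\big). \tag{2.4}$$

*Consequently $0<r(s)<2b$ and $0\le r'(s)\le b$ for $s>0$.*

**Proof.** The function $t^{p/2}(1-t)^be^{ts/2}$ vanishes at $t=0$ and $t=1$. Its derivative in $t$ is (2.2) multiplied by

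$$\frac p2\,(t^{-1}-1)-b+\frac s2\,(1-t).$$

This expression therefore has posterior mean zero, which is the first formula. Differentiation under the integral sign gives $\frac d{ds}\langle t^{-1}\rangle=\frac12\big(1-\langle t\rangle\langle t^{-1}\rangle\big)$, which is the second.

Since $0<t<1$, we have $r>0$ by (2.3) and $r<2b$ by (2.4). The Cauchy–Schwarz inequality gives $\langle t\rangle\langle t^{-1}\rangle\ge1$, so $r'\ge0$. Finally, $\langle t\rangle<1$ gives $r'\le b-r/2\le b$. ∎

**Remark 2.1.** The confluent hypergeometric function satisfies Euler's formula

$$\int_0^1t^{u-1}(1-t)^{v-1}e^{ty}\,dt=B(u,v)\,M(u;u+v;y),\qquad u,v>0.$$

Apply it to the numerator and denominator of $\langle(1-t)/t\rangle$. Since $B(\frac p2,b+1)/B(\frac p2+1,b)=2b/p$, the first formula in (2.4) becomes

$$r(s)=2b\left\{1-\frac{M(\frac p2;\ \frac p2+b+1;\ \frac s2)}{M(\frac p2+1;\ \frac p2+b+1;\ \frac s2)}\right\}. \tag{2.5}$$

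Thus $\delta_b$ is the estimator (2.11) of [6]. We use (2.5) only for this identification.

## 3. Minimaxity and Admissibility of the Estimators

### 3.1. Minimaxity

Put $S=|X|^2$. Note that $E_\theta S^{-1}<\infty$, since $p\ge3$.

**Lemma 3.1.1** (Stein [13]). *Let $\rho$ be continuously differentiable on $(0,\infty)$, with $\rho$ and $\rho'$ bounded. Then $d(X)=(1-\rho(S)/S)X$ has the finite risk*

$$R(\theta,d)=p+E_\theta\left[\frac{\rho(S)\{\rho(S)-2(p-2)\}}S-4\rho'(S)\right]. \tag{3.1.1}$$

**Proof.** Stein's formula states that $E_\theta[(X_i-\theta_i)g_i(X)]=E_\theta[\partial_ig_i(X)]$, provided that $g_i$ is locally absolutely continuous on almost every line parallel to the $i$th axis and $E_\theta|\partial_ig_i(X)|<\infty$.

Take $g(x)=\rho(s)x/s$. It is continuously differentiable away from the origin, and both $|g|^2$ and $|\partial_ig_i|$ are bounded by a multiple of $1+s^{-1}$. Hence

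$$E_\theta|X-g(X)-\theta|^2=p+E_\theta\big[\,|g|^2-2\operatorname{div}g\,\big].$$

Now substitute $|g|^2=\rho^2/s$ and $\operatorname{div}g=(p-2)\rho/s+2\rho'$. ∎

**Theorem 3.1.1.** *If $-\frac1{p-2}<\alpha\le1-\frac1{p-2}$, then $R(\theta,\delta_b)<p$ for all $\theta$, and $\delta_b$ is minimax.*

**Proof.** Here $b\le p-2$, so Lemma 2.1 gives $0<r<2(p-2)$ and $r'\ge0$. With $\rho=r$, the integrand in (3.1.1) is therefore negative. Letting $t\to1$ in (2.1) shows that every estimator has supremum of risk at least $p$. ∎

### 3.2. Admissibility

The next lemma says that, of two estimators with ordered risks, the better one is the closer to $\delta_c$.

**Lemma 3.2.1.** *Let $c>\frac p2-1$. If two estimators satisfy $R(\theta,d)\le R(\theta,\delta)$ for all $\theta$, then*

$$\int|d-\delta_c|^2\,m_c\,dx\le\int|\delta-\delta_c|^2\,m_c\,dx. \tag{3.2.1}$$

**Proof.** For any estimator $f$, put

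$$D(f)=\int_0^1E^t|f(X)-tX|^2\,h_c(t)\,dt .$$

The hypothesis and (2.1) give $D(d)\le D(\delta)$. The integrand is nonnegative, so we may integrate over $t$ first, with $x$ fixed. Since $\delta_c(x)$ is the posterior mean of $tx$, this gives

$$D(f)=D(\delta_c)+\int|f-\delta_c|^2\,m_c\,dx .$$

In particular, taking $f(X)=X$,

$$D(\delta_c)\le D(X)=p\int_0^1(1-t)h_c(t)\,dt=p\int_0^1t^{p/2}(1-t)^{c-p/2}\,dt<\infty .$$

We may therefore cancel $D(\delta_c)$ from both sides of $D(d)\le D(\delta)$. ∎

**Theorem 3.2.1.** *The estimator $\delta_b$ is admissible if $\alpha>\frac12-\frac1{p-2}$, and inadmissible if $-\frac1{p-2}<\alpha<\frac12-\frac1{p-2}$.*

**Proof.** In the first case $b>\frac p2-1$. Suppose that $R(\theta,d)\le R(\theta,\delta_b)$ for all $\theta$. With $c=b$ and $\delta=\delta_b$, the right side of (3.2.1) is zero. Hence $d=\delta_b$ almost everywhere, and the two risks are equal.

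In the second case $k=p-2-2b$ is positive. Let $d(X)=\delta_b(X)-kX/S$. Apply (3.1.1) with $\rho=r+k$ and with $\rho=r$, and subtract. Since $r<2b$,

$$R(\theta,d)-R(\theta,\delta_b)=k\,E_\theta\left[\frac{2r(S)+k-2(p-2)}S\right]\le-k^2E_\theta S^{-1}<0$$

for every $\theta$. ∎

**Remark 3.2.1.** The admissibility argument uses the mixing density only through the condition $\int(1-t)h_b(t)\,dt<\infty$. It applies unchanged to any nonzero mixing measure $H$ on $[0,1)$ with $\int(1-t)H(dt)<\infty$. This is Theorem 3.1 of [11], which is proved there by Blyth's method.

The two preceding theorems yield the final result of [6].

**Theorem 3.2.2.** *Let $p\ge5$ and $\frac12<\alpha\le1-\frac1{p-2}$. Then the estimator*

$$\delta_b(X)=\Big(1-\frac{r(|X|^2)}{|X|^2}\Big)X,$$

*with $b=\alpha(p-2)+1$ and $r$ given by (2.5), is proper Bayes for the prior (1.2.1), minimax and admissible.*

**Proof.** The condition $\alpha>\frac12$ means $b>\frac p2$, so $h_b$ is integrable. Theorems 3.1.1 and 3.2.1 give the other two properties. ∎

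## Appendix

We now treat the one value of $\alpha$ that Theorem 3.2.1 omits. Nothing above depends on this case. The argument is a form of Blyth's method [3], in which the approximating priors are other members of the family (1.2.1). Subscripts on $r$ and $\langle\,\cdot\,\rangle$ indicate the parameter of the prior.

**Lemma A.1.** *If $b>0$, $\varepsilon>0$ and $c=b+\varepsilon$, then $0\le r_c(s)-r_b(s)\le2\varepsilon$ for all $s\ge0$.*

**Proof.** Fix $s$, and let $q_b$ and $q_c$ be the two posterior densities of $t$. By (2.2), the ratio $q_c/q_b$ is a multiple of $(1-t)^\varepsilon$. It is therefore decreasing, and it equals $1$ at some $t_0\in(0,1)$. For a decreasing function $g$ integrable under both densities,

$$\langle g\rangle_c-\langle g\rangle_b=\int_0^1\{g(t)-g(t_0)\}\{q_c(t)-q_b(t)\}\,dt\ge0 .$$

Taking $g=1-t$ in this inequality and using (2.3) gives the lower bound. Taking $g=t^{-1}$ and using (2.4) gives the upper bound. ∎

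**Theorem A.1.** *If $\alpha=\frac12-\frac1{p-2}$, then $\delta_b$ is admissible.*

**Proof.** Here $b=\frac p2-1$. Suppose that $R(\theta,d)\le R(\theta,\delta_b)$ for all $\theta$, and let $c=b+\varepsilon$ with $\varepsilon>0$. Lemma A.1 gives $|\delta_b(x)-\delta_c(x)|^2\le4\varepsilon^2/|x|^2$. Also $E^tS^{-1}=(1-t)/(p-2)$, because $(1-t)S$ has the $\chi^2_p$ distribution given $t$. By Lemma 3.2.1,

$$\int|d-\delta_c|^2\,m_c\,dx\le4\varepsilon^2\int\frac{m_c(x)}{|x|^2}\,dx=\frac{4\varepsilon^2}{p-2}\int_0^1t^{p/2}(1-t)^{\varepsilon-1}\,dt\le\frac{4\varepsilon}{p-2}.$$

As $\varepsilon\downarrow0$, we have $\delta_c\to\delta_b$ and $m_c\uparrow m_b$ pointwise. Fatou's lemma gives $\int|d-\delta_b|^2\,m_b\,dx=0$, so $d=\delta_b$ almost everywhere. ∎

**Corollary A.1.** *For $p\ge3$ and $\alpha>-\frac1{p-2}$, the estimator $\delta_b$ is admissible if and only if $\alpha\ge\frac12-\frac1{p-2}$.*
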